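# Finite-Field and General Linear LDPC Ensembles Have Nearly Equal Erasure Thresholds in Every Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-binary LDPC codes are built over GF(2^m), but on the binary erasure channel they are usually analyzed as if their edge labels were uniform invertible binary matrices. We bound the error of this substitution. For uniform field labels, every basis of the field and every degree distribution, the two belief propagation thresholds differ by at most $c/m$, where $c$ is an absolute constant. If the threshold stays away from 0 and 1, they differ by $m^{-\Omega(\log m)}$. The same bounds hold for the dependence of the MAP threshold on the basis. These results follow from a comparison theorem valid for all linear codes, and we show that the error in that theorem cannot be less than exponentially small in $m$. The main tool is a rigidity property: a random binary code of fixed dimension that contains all non-zero words with equal probability has almost the same rank distribution under random erasures as a uniformly random code.

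# 1 Introduction

Rathi and Urbanke [1] studied two non-binary LDPC ensembles on the binary erasure channel (BEC). In $\mathrm{EGF}(\lambda,\rho,m)$ the edge labels are non-zero elements of $\mathrm{GF}(2^m)$. In $\mathrm{EGL}(\lambda,\rho,m)$ they are invertible $m\times m$ binary matrices. For the second ensemble, density evolution is a recursion in $m+1$ variables. For the first it must follow all orbits of subspaces under field multiplication [1, 2], and there are $2^{\Theta(m^2)}$ of these.

The two recursions coincide for $m\le3$. For larger $m$ the field recursion depends even on the polynomial that represents the field. Nevertheless, it was observed in [1] that the thresholds appear to agree to about $10^{-4}$. Later work relies on this observation. Kasai, Declercq, Poulliat and Sakaniwa [3] cite it when they evaluate field codes with the general linear recursion, and the analyses of spatial coupling in [4, 5] use general linear labels. We know of no published bound on the error.

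Individual label actions can be far apart. Let $m$ be even and let $S$ be the subfield of size $2^{m/2}$. A random field multiple of $S$ meets $S$ non-trivially with probability $1/(2^{m/2}+1)$. For a random invertible matrix this probability tends to $0.711\ldots$. A proof therefore has to use the randomness of the erased positions. It also has to withstand an unbounded number of iterations, each of which can amplify an error.

We prove that, with $x=m\min(\epsilon^{\rm EGL},1-\epsilon^{\rm EGL})$, the belief propagation (BP) thresholds satisfy
$$|\epsilon^{\rm EGF}-\epsilon^{\rm EGL}|\le \frac cm\,\eta(x),\qquad \eta(x)=\begin{cases}x^{-(\log_2x)/10},&x\ge1,\\ 1,&0\le x\le 1.\end{cases}$$
The constant $c$ does not depend on the basis or on the degrees, which may grow arbitrarily with $m$. Our constants are large, so the bound is asymptotic and does not account for the numerical agreement at $m=5$.

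Several ingredients have precedents. Balanced ensembles are the classical setting for averaging arguments [6]. Universality of ranks over finite fields is known for matrices with independent entries [7, 8], and recovering a rank distribution from moments is standard [8]. In our setting the entries are strongly dependent and only the first moment is given. We obtain the higher moments by extrapolating from a larger number of erasures. Our replacement of one symbol at a time is the usual tensorization argument for the less-noisy order [9].

Section 2 fixes notation. Section 3 proves the rigidity theorem, and Section 4 applies it to density evolution. Section 5 treats MAP thresholds and gives the lower bound. Section 6 lists what remains open.

# 2 Preliminaries

We write $\log$ for $\log_2$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Let $\mathbb F=\mathrm{GF}_2^m$. A basis of $\mathrm{GF}(2^m)$ identifies the field with $\mathbb F$ and its multiplicative group with a subgroup of $\mathrm{GL}_2^m$. A choice of irreducible polynomial is a special case of a choice of basis.

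For $I\subseteq[m]$, let $E_I$ be the subspace of vectors supported on $I$. If the zero symbol is sent over $\mathrm{BEC}(\epsilon)$, the receiver learns that it lies in $U=E_I$, where $I$ contains each position independently with probability $\epsilon$.

The BP messages are subspaces [1]. Density evolution for the variable-to-check message starts from $V=U$ and iterates
$$V=U\cap\bigcap_{j=1}^{\mathtt l-1}W_j^{-1}\Big(\sum_{i=1}^{\mathtt r_j-1}W_{ji}V_{ji}\Big).\tag{1}$$
The degrees are drawn from $\lambda$ and $\rho$, the labels are uniform on the label group, and the $V_{ji}$ are copies of the previous message. All of these are independent. The BP threshold is the supremum of the $\epsilon$ for which $\mathrm E\dim V$ tends to zero.

We call a random invertible matrix $W$ *transitive* if $Wx$ is uniform on $\mathbb F\setminus\{0\}$ for every $x\ne0$. Uniform labels from either group are transitive.

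A random subspace $C\subseteq\mathbb F$ of fixed codimension $d$ is *balanced* if all non-zero vectors lie in $C$ with the same probability. This probability is then
$$p=\frac{2^{m-d}-1}{2^m-1}\le2^{-d}.$$
If $W$ is transitive and $S$ is a fixed subspace, then $WS$ is balanced. The dual of a balanced subspace is balanced, because for $y\ne0$
$$\mathrm P(y\in C^\perp)=2^{d-m}\,\mathrm E\sum_{x\in C}(-1)^{x\cdot y}=2^{d-m}(1-p).$$

Order $[m]$ uniformly at random, independently of $C$, and let $I_n$ consist of the first $n$ positions. Put
$$K_n=C\cap E_{I_n},\qquad K_n^*=C^\perp\cap E_{[m]\setminus I_n},$$
and let $\kappa_n$ and $\kappa_n^*$ be their dimensions. Since $K_n^*=(C+E_{I_n})^\perp$,
$$\kappa_n-\kappa_n^*=n-d.\tag{2}$$
For balanced $C$,
$$\mathrm E(2^{\kappa_n}-1)=p(2^n-1)\le2^{n-d},\qquad \mathrm E(2^{\kappa_n^*}-1)\le2^{d-n}.\tag{3}$$

The *bias* of $x\in E_{I_n}$ is $\beta_n(x)=\frac1n\sum_{i\in I_n}(-1)^{x_i}$. Let $D_n(\delta)$ count the non-zero $x\in K_n$ with $|\beta_n(x)|>\delta$. Hoeffding's inequality gives
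$$\mathrm E D_n(\delta)\le2^{n-d+1}e^{-\delta^2n/2}.\tag{4}$$
For a subspace $V\subseteq E_{I_n}$, the fraction of positions of $I_n$ on which all of $V$ vanishes is
$$\zeta_n(V)=\frac1{|V|}\sum_{x\in V}\beta_n(x).\tag{5}$$

We also need an estimate for elementary symmetric polynomials, of the kind proved in [10].

**Lemma 2.1 (Sampling Without Replacement)** *Let $y_1,\dots,y_n\in[-1,1]$ satisfy $|\sum y_i|\le\delta n$, and let $1\le r\le\min(n,2\delta^2n)$. The average of $\prod_{i\in J}y_i$ over all $r$-subsets $J$ has absolute value at most $(e^2\delta)^r$.*

*Proof.* For complex $w$ we have $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$. On the circle $|z|=r/(\delta n)$ this gives
$$\Big|\prod_i(1+zy_i)\Big|\le\exp\Big(r+\frac{r^2}{2\delta^2n}\Big)\le e^{2r}.$$
By Cauchy's estimate, the coefficient of $z^r$ is at most $e^{2r}(\delta n/r)^r$ in absolute value. Divide by $\binom nr\ge(n/r)^r$. ∎

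# 3 Erasure Ranks of Balanced Ensembles

Let $\eta_1(x)=x^{-(\log x)/9}$ for $x\ge1$, and $\eta_1(x)=1$ for $0\le x\le1$.

**Theorem 3.1 (Rank Rigidity)** *Let $C$ and $C'$ be balanced subspaces of $\mathbb F$ of the same codimension $d$. Let $n\le d$ and $\nu=\min(n,m-n)$. For every function $f$ on the non-negative integers with $|f(k)|\le k$,*
$$|\mathrm Ef(\kappa_n)-\mathrm Ef(\kappa_n')|=O\big(\eta_1(\nu)\,2^{n-d}\big).$$

By duality, the corresponding statement holds for $\kappa_n^*$ when $n\ge d$. The factor $2^{n-d}$ makes the error small relative to the first moment even when that moment is exponentially small. This is what later gives uniformity in the degrees.

For bounded $\nu$ the theorem follows from (3), so assume that $\nu$ is large. Put $t=d-n$ and $\gamma=10^{-12}$. In each of two ranges of $t$, we approximate $\mathrm Ef(\kappa_n)$ by a quantity that depends only on $m,d,n$ and $f$.

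## 3.1 The Range $t\le\gamma\nu$

With many more than $d$ erasures, the dimension $\kappa$ is essentially deterministic. We start there and remove erasures one at a time. The normalized moments turn out to be close to polynomials of low degree in the number of removals, so their initial values determine them.

**Parameters.** Let $\tau=t+\lceil\log^2\nu\rceil\le2\gamma\nu$. Let $\sigma$ be the largest integer with $\sigma^34^\sigma\tau\le10^{-9}\nu$. Then $\sigma\ge2$. Put
$$L=10\sigma\tau,\qquad u_*=L+t,\qquad n_+=d+L=n+u_*,\qquad\delta=\sqrt{4L/\nu}.$$
We have $u_*\le11\sigma\tau\le\nu$, so $\nu\le n_+\le m$. Also $\sigma2^\sigma\delta\le2\cdot10^{-4}$.

Let $G$ be the event that $\kappa_{n_+}^*=0$ and $D_{n_+}(\delta)=0$. By (3) and (4), $\mathrm P(G^c)\le3\cdot2^{-L}$. On $G$ we have $\kappa_{n_+}=L$. The event $G$ is determined by $C$ and the set $I_{n_+}$. Given these, $I_{n_+-u}$ is obtained by deleting $u$ uniformly chosen distinct positions.

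**Moments.** Let $Q_s(k)=\prod_{i=0}^{s-1}(2^k-2^i)$, the number of linearly independent $s$-tuples in a space of dimension $k$. We claim that
$$\mathrm E[Q_s(\kappa_n)\mid G]=2^{-st}\big(1+O(8^{-\tau})\big),\qquad1\le s\le\sigma.\tag{6}$$
Fix $s$ and define
$$M(u)=2^{-s(L-u)}\,\mathrm E[Q_s(\kappa_{n_+-u})\mid G],\qquad0\le u\le u_*.$$
The claim says that $M(u_*)=1+O(8^{-\tau})$.

Consider an independent $s$-tuple in $K_{n_+}$. For $i\in I_{n_+}$, let $\xi_i$ indicate that all its members vanish at $i$, and let $y_i=\xi_i-2^{-s}$. The tuple survives the deletion of $i_1,\dots,i_u$ exactly when $\xi_{i_1}\cdots\xi_{i_u}=1$. Expanding $\prod_j2^s\xi_{i_j}=\prod_j(1+2^sy_{i_j})$ and using exchangeability, we get
$$M(u)=\sum_{r=0}^u\binom ura_r,\qquad a_r=2^{-sL+sr}\,\mathrm E\Big[\sum_{\text{tuples}}y_{i_1}\cdots y_{i_r}\,\Big|\,G\Big].\tag{7}$$

First we bound the coefficients with $r>\tau$. On $G$ there are at most $2^{sL}$ tuples. By (5), the mean of the $y_i$ is at most $\delta$ in absolute value for each of them. Since $u_*\le2L\le2\delta^2n_+$, Lemma 2.1 gives $|a_r|\le(e^22^\sigma\delta)^r$. Using $\binom{u_*}r\le(eu_*/r)^r$,
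$$\sum_{\tau<r\le u_*}\binom{u_*}r|a_r|\le\sum_{r>\tau}(11e^3\sigma2^\sigma\delta)^r\le8^{-\tau}.\tag{8}$$

Next let $u\le\tau$ and consider the random variable $2^{-s(L-u)}Q_s(\kappa_{n_+-u})$. On $G$ it lies in $[0,2^{\sigma\tau}]$. If $\kappa^*_{n_+-u}=0$, then $\kappa_{n_+-u}=L-u$ by (2), and the variable lies in $[1-2^{\sigma+\tau-L},1]$. By (3), $\mathrm P(\kappa^*_{n_+-u}>0\mid G)\le2^{\tau-L+1}$. Hence
$$|M(u)-1|\le2^{\sigma+\tau-L}+2^{\sigma\tau+\tau+1-L}\le2^{-7\sigma\tau}.$$
Binomial inversion in (7) gives $|a_r-\mathbb 1_{\{r=0\}}|\le2^{r-7\sigma\tau}$ for $r\le\tau$. Since $\sum_{r\le\tau}\binom{u_*}r\le(eu_*/\tau)^\tau$,
$$\sum_{r\le\tau}\binom{u_*}r\,|a_r-\mathbb 1_{\{r=0\}}|\le(22e\,\sigma\,2^{-7\sigma})^\tau\le8^{-\tau}.$$
Together with (8), this proves (6).

**From moments to $f$.** Regard $f(k)$ as a function of $2^k$, and interpolate it at the nodes $1,2,\dots,2^{\sigma-1}$. Since $f(0)=0$, Newton's formula reads
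$$f(k)=\sum_{s=1}^{\sigma-1}f_sQ_s(k)+R(k)Q_\sigma(k).\tag{9}$$
Here $f_s$ is the divided difference at $1,2,\dots,2^s$. For $k\ge\sigma$, $R(k)$ is the divided difference at $1,\dots,2^{\sigma-1},2^k$. For $k<\sigma$ we take $R(k)=0$.

Each of these divided differences has the form
$$\sum_{i=0}^s\frac{f(k_i)}{\prod_{j\ne i}(2^{k_i}-2^{k_j})},\qquad k_i=i\ \text{ for }i<s,\quad k_s\ge s.$$
Because $\prod_{j\ge1}(1-2^{-j})>1/4$, the $i$th denominator has absolute value at least $\frac1{16}2^{ik_i+\sum_{j>i}k_j}$. For $i<s$ this exponent is at least $s(s+1)/2$. For $i=s$ we use $k_s2^{-sk_s}\le s2^{-s^2}$. So the whole sum is at most $8s(s+1)2^{-s(s+1)/2}$ in absolute value. Thus $f_s=O(2^{-s^2/2})$ and $R(k)=O(2^{-\sigma^2/2})$.

Substituting (6) into (9) gives
$$\mathrm E[f(\kappa_n)\mid G]=\sum_{s=1}^{\sigma-1}f_s2^{-st}+O\big(8^{-\tau}+2^{-\sigma^2/2-\sigma t}\big).\tag{10}$$
Removing the conditioning costs $O(L2^{-L})=O(8^{-\tau})$. Indeed, $\mathrm P(G^c)\le3\cdot2^{-L}$, we have $\kappa_n\le L$ on $G$, and
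$$\mathrm E[\kappa_n;\kappa_n>L]\le L2^{-L}\,\mathrm E2^{\kappa_n}\le2L2^{-L}.$$

It remains to estimate the two error terms. The first satisfies $8^{-\tau}\le2^{-t}2^{-\log^2\nu}$. If $t\ge\log^2\nu$, the second obeys the same bound because $\sigma\ge2$. If $t<\log^2\nu$, then $\sigma=\frac12\log\nu-O(\log\log\nu)$, and the second is at most $2^{-t}\eta_1(\nu)$ for large $\nu$. The sum in (10) does not depend on the law of $C$. This proves the theorem for $t\le\gamma\nu$.

## 3.2 The Range $t>\gamma\nu$

We show that, for an absolute constant $b>0$,
$$\mathrm E[2^{\kappa_n};\kappa_n\ge2]=O(2^{-t-b\nu}).\tag{11}$$
This suffices, because
$$\mathrm Ef(\kappa_n)=f(1)\,\mathrm E(2^{\kappa_n}-1)+O\big(\mathrm E[2^{\kappa_n};\kappa_n\ge2]\big),$$
and the first term is fixed by (3).

**A new erasure often creates no new word.** Let $n\le j\le n+t/2$. By (2), $K_{j+1}=K_j$ exactly when the next position lies in the support of $K_j^*$. This support has size at least $\kappa_j^*\ge t/2$.

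Suppose that $t\ge m/8$ or $n\ge m/8$. In the latter case $\nu\ge(m-n)/7$. In both cases the conditional probability that $K_{j+1}=K_j$ is at least
$$\frac t{2(m-n)}\ge\theta:=\frac\gamma{14}.$$
Here we let $B$ be the empty event.

Otherwise $d<m/4$. Now let $B$ be the event that $C^\perp$ contains a non-zero word of weight at most $m/20$. There are at most $2^{0.29m}$ such vectors, so $\mathrm P(B)\le2^{-0.46m}$ and
$$\mathrm E[2^{\kappa_n};B]\le2^{n-0.46m}\le2^{-t-m/5}.\tag{12}$$
Outside $B$, the support of $K_j^*\ne\{0\}$ has size at least $m/20$.

In all cases, therefore, on $B^c$ we have
$$\mathrm P(K_{j+1}=K_j\mid C,I_0,\dots,I_j)\ge\theta.\tag{13}$$

**Parameters.** Fix an integer $k_0$ with $\delta:=2^{-k_0}\le\theta/12$. Fix $a\in(0,\gamma/4]$ with $(4/\theta)^a\le e^{\delta^2/2}$. Put
$$v=\lfloor a\nu\rfloor,\qquad w=\lfloor v/2\rfloor,\qquad n_1=n+w,\qquad n_2=n_1+v.$$
Then $n_2\le n+t/2$ and $e^{-\delta^2\nu/2}\le(\theta/4)^v$.

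We will use the following observation twice. Given $C$ and $I_j$, a subspace $V\subseteq K_j$ lies in $K_{j-u}$ with probability at most $\zeta_j(V)^u$, since all $u$ deleted positions must be zeros of $V$.

**Large dimension at $n_1$.** Write $\kappa=\kappa_{n_2}$, $\zeta=\zeta_{n_2}(K_{n_2})$ and $D=D_{n_2}(\delta)$. By (13) and the observation,
$$\theta^v\,\mathrm E[2^{\kappa_{n_1}};\kappa_{n_1}\ge k_0,B^c]\le\mathrm E[2^\kappa;\kappa\ge k_0,K_{n_2}=K_{n_1}]\le\mathrm E[2^\kappa\zeta^v;\kappa\ge k_0].$$
By (5), $\zeta\le\delta+(1+D)2^{-\kappa}$. So when $\kappa\ge k_0$, either $\zeta\le3\delta\le\theta/4$ or $2^\kappa\le D/\delta$. By (3) and (4), the last expectation is therefore $O(2^{n_2-d}(\theta/4)^v)$. As $\kappa_n\le\kappa_{n_1}$, we obtain
$$\mathrm E[2^{\kappa_n};\kappa_{n_1}\ge k_0,B^c]=O(2^{-t+w-v}).\tag{14}$$

**Small dimension at $n_1$.** By (4), $\mathrm P(D_{n_1}(\delta)>0)=O(2^{-t-v})$. Suppose that $D_{n_1}(\delta)=0$ and $\kappa_{n_1}<k_0$. Then $K_{n_1}$ has at most $4^{k_0}$ two-dimensional subspaces. By (5), each has $\zeta_{n_1}\le1/4+\delta\le1/3$. For $\kappa_n\ge2$, one of them must survive $w$ deletions. Since $\mathrm P(\kappa_{n_1}\ge1)\le2^{w-t}$,
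$$\mathrm E[2^{\kappa_n};\kappa_n\ge2,\kappa_{n_1}<k_0]=O\big(2^{-t-v}+2^{-t}(2/3)^w\big).\tag{15}$$

Adding (12), (14) and (15) proves (11), and with it Theorem 3.1. ∎

# 4 Density Evolution for the BEC

We now convert the rank estimate into a small change of the erasure probability. An inequality of this form survives any number of iterations. Define
$$\Delta=\Delta_m(\epsilon)=\frac{c_1}m\,\eta\big(m\min(\epsilon,1-\epsilon)\big),$$
where $c_1$ is a sufficiently large absolute constant. Erasure probabilities below 0 or above 1 are read as 0 or 1.

## 4.1 A Single Symbol

**Lemma 4.1 (One-Symbol Comparison)** *Let $A\subseteq\mathbb F$ be an affine subspace, let $W$ be transitive, and let $I$ be an independent erasure set for $\mathrm{BEC}(\epsilon)$. Put $h(\epsilon)=\mathrm P(A\cap W^{-1}E_I\ne\emptyset)$. Let $g(\epsilon)$ be the same probability when $W$ is uniform on $\mathrm{GL}_2^m$. Then*
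$$g(\epsilon-\Delta)\le h(\epsilon)\le g(\epsilon+\Delta).$$

*Proof.* We may assume that $A$ is non-empty and $0\notin A$. Write $A=S_1\setminus S_0$, where $S_0\subset S_1$ are subspaces of codimensions $d+1$ and $d$. Let $h_n$ and $g_n$ be the two probabilities conditioned on $|I|=n$, and put $w_n=2^{-|n-d|}$.

*Step 1: the difference.* By (2), the indicator that $WA$ meets $E_{I_n}$ equals
$$\kappa_n(WS_1)-\kappa_n(WS_0)=1+\kappa_n^*(WS_1)-\kappa_n^*(WS_0).$$
Apply Theorem 3.1 with $f(k)=k$ to the left side if $n\le d$. If $n\ge d+1$, apply it to the duals on the right side. This gives
$$|h_n-g_n|=O\big(\eta_1(\min(n,m-n))\,w_n\big).\tag{16}$$

*Step 2: the increments.* We claim that
$$g_{n+1}-g_n\ge w_n/8,\qquad0\le n<m.\tag{17}$$
For uniform $W$, the spaces $U_n=W^{-1}E_{I_n}$ form a uniformly random complete flag. If $n\le d$, then $U_n\cap S_1=\{0\}$ with probability at least $\prod_{i<n}(1-2^{i-d})>1/4$. On this event $U_n$ misses $A$. The space $U_{n+1}$ meets $A$ if its new generator lies in $A+U_n$, a set of size $2^{m-d-1+n}$ disjoint from $U_n$. This proves (17) for $n\le d$.

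For $n>d$, put $A^*=S_0^\perp\setminus S_1^\perp$. The span of $A^*$ has codimension $m-d-1$. A subspace $U$ misses $A$ exactly when $U^\perp$ meets $A^*$. So (17) follows from the case just proved, applied to $A^*$ with $m-n-1$ in place of $n$.

*Step 3: averaging.* Let $0<\epsilon<1$, and put
$$b_n=\binom mn\epsilon^n(1-\epsilon)^{m-n},\qquad Z(\epsilon)=\sum_nb_nw_n,\qquad\pi_n=b_nw_n/Z(\epsilon).$$
The sequence $2^nw_n$ is non-decreasing and $2^{-n}w_n$ is non-increasing. Hence $\pi$ lies stochastically between $\mathrm{Bin}(m,\frac\epsilon{2-\epsilon})$ and $\mathrm{Bin}(m,\frac{2\epsilon}{1+\epsilon})$. We draw three conclusions.

First, let $x=m\min(\epsilon,1-\epsilon)$. The Chernoff bound shows that $\min(n,m-n)\le x/4$ has $\pi$-probability at most $2e^{-x/16}$. So (16) gives
$$|h(\epsilon)-g(\epsilon)|=O\big(\eta_1(x/4)+e^{-x/16}\big)Z(\epsilon).\tag{18}$$
Second, $\mathrm E_\pi(m-n)\ge m(1-\epsilon)/2$. With (17), this gives
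$$g'(\epsilon)=\sum_{n<m}b_n\frac{m-n}{1-\epsilon}(g_{n+1}-g_n)\ge\frac m{16}Z(\epsilon).$$
Third,
$$|(\ln Z)'(\epsilon)|=\frac{|\mathrm E_\pi n-\epsilon m|}{\epsilon(1-\epsilon)}\le m.$$

Let $x\ge x_0$, where $x_0$ is a large absolute constant. By the last two estimates, moving $\epsilon$ by $\eta(x)/m$ in either direction changes $g$ by at least $\eta(x)Z(\epsilon)/(16e)$. This exceeds the right side of (18), because $\eta_1(x/4)+e^{-x/16}=o(\eta(x))$. The lemma follows for $x\ge x_0$.

For $x<x_0$, choose $c_1$ so that $\Delta\ge2x_0/m$. If $m<2x_0$, the claim is trivial. Otherwise, if $\epsilon<x_0/m$, then $g(\epsilon-\Delta)=0$, and
$$h(\epsilon)\le h(x_0/m)\le g((x_0+1)/m)\le g(\epsilon+\Delta).$$
The case $1-\epsilon<x_0/m$ is symmetric. ∎

## 4.2 Arbitrary Linear Codes

Let $\mathcal C\subseteq\mathbb F^N$ be linear over $\mathrm{GF}(2)$, and let $\varphi:\mathcal C\to\mathrm{GF}_2^k$ be linear. Each transmitted symbol $x_v$ is multiplied by an independent copy $W_v$ of $W$, known to the receiver, and is then sent over $\mathrm{BEC}(\epsilon)$. Put $U_v=W_v^{-1}E_{I_v}$ for these symbols, and $U_v=\mathbb F$ for any symbols that are not transmitted. For a uniform codeword $X$, the conditional entropy of $\varphi(X)$ is
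$$H_W(\epsilon)=\mathrm E\dim\varphi\big(\{x\in\mathcal C:x_v\in U_v\text{ for all }v\}\big).$$
Write $H_{\rm GL}$ for this function when $W$ is uniform on $\mathrm{GL}_2^m$.

**Theorem 4.2 (Comparison for All Codes)** *For every $\mathcal C$, every $\varphi$ and every transitive $W$,*
$$H_{\rm GL}(\epsilon-\Delta)\le H_W(\epsilon)\le H_{\rm GL}(\epsilon+\Delta).$$

*Proof.* Fix $v$ and condition on all $U_{v'}$ with $v'\ne v$. For $1\le i\le k$, let $A_i$ be the set of values $x_v$ taken by the codewords that satisfy
$$x_{v'}\in U_{v'}\ \ (v'\ne v),\qquad\varphi_1(x)=\dots=\varphi_{i-1}(x)=0,\qquad\varphi_i(x)=1.$$
Each $A_i$ is empty or affine. Counting pivots in an echelon basis shows that the dimension in question equals $\sum_i\mathbb 1_{\{A_i\cap U_v\ne\emptyset\}}$.

By Lemma 4.1, its expectation does not decrease if $U_v$ is replaced by its general linear version at $\epsilon+\Delta$. It does not increase if $U_v$ is replaced by the version at $\epsilon-\Delta$. This holds whatever the other subspaces are, so we may replace all transmitted symbols in turn. ∎

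## 4.3 Thresholds for $\mathrm{EGF}(\lambda,\rho,m)$

Theorem 4.2 compares two channels on one code, whereas EGF and EGL are different codes on one channel. On a tree, the labels can be moved into the channel.

**Lemma 4.3 (Moving the Labels)** *In recursion (1):*

1. *Replacing $U=E_I$ by $W^{-1}E_I$, with $W$ independent and uniform on the label group, does not change the law of the dimension of any message or extrinsic decision.*
2. *If the law of $U$ is invariant under $\mathrm{GL}_2^m$, the laws of the messages and extrinsic decisions do not depend on the label group.*

*Proof.* For the first statement, let $J$ be the intersection of the incoming messages at a variable node. Its law is invariant under the label group, so $(W,WJ)$ has the law of $(W,J)$. Hence
$$W^{-1}E_I\cap J=W^{-1}(E_I\cap WJ)$$
has the law of $W^{-1}(E_I\cap J)$. The factor $W^{-1}$ preserves dimension and is absorbed by the next label. Induction on the iteration finishes the argument.

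For the second statement, an independent label does not change an invariant law. Sums and intersections of independent invariant subspaces are again invariant. Induction applies here too. ∎

**Theorem 4.4 (Finite Fields versus the General Linear Group)** *Fix any $m$, any basis of $\mathrm{GF}(2^m)$ and any $(\lambda,\rho)$. Let $d_\ell(\epsilon)$ be the expected dimension of the variable-to-check message, or of the extrinsic decision, after $\ell$ iterations. Then for every $\ell$,*
$$d_\ell^{\rm EGL}(\epsilon-\Delta)\le d_\ell^{\rm EGF}(\epsilon)\le d_\ell^{\rm EGL}(\epsilon+\Delta).\tag{19}$$
*With an absolute constant $c$, the BP thresholds satisfy*
$$|\epsilon^{\rm EGF}-\epsilon^{\rm EGL}|\le\frac cm\,\eta\big(m\min(\epsilon^{\rm EGL},1-\epsilon^{\rm EGL})\big).$$

*Proof.* By Lemma 4.3, both ensembles can be evaluated on a computation tree with field labels. For EGF we take $U_v=W_v^{-1}E_{I_v}$ with $W_v$ a uniform non-zero field element. For EGL we take $W_v$ uniform on $\mathrm{GL}_2^m$.

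Condition on the tree and its labels. Let $\mathcal C$ be the tree code and let $\varphi$ be the projection onto the root. The BP message is the image under $\varphi$ of the codewords compatible with all the $U_v$. For the extrinsic decision, the root is not transmitted. Theorem 4.2 now gives (19).

Let $\ell\to\infty$, and recall that both $d_\ell$ are monotone in $\epsilon$. For $\epsilon<\epsilon^{\rm EGF}$ we get $\epsilon^{\rm EGL}\ge\epsilon-\Delta_m(\epsilon)$. For $\epsilon>\epsilon^{\rm EGF}$ we get $\epsilon^{\rm EGL}\le\epsilon+\Delta_m(\epsilon)$. By continuity of $\Delta_m$,
$$|\epsilon^{\rm EGF}-\epsilon^{\rm EGL}|\le\Delta_m(\epsilon^{\rm EGF})\le c_1/m.$$
Finally, $\eta(x)/\eta(x')$ is bounded when $|x-x'|\le c_1$. So we may evaluate $\eta$ at the other threshold after enlarging the constant. ∎

Letting $\ell\to\infty$ in (19) also compares the BP EXIT curves of [1]. The proof works on every finite tree, so it covers protograph and spatially coupled ensembles with independent uniform labels as well.

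**Corollary 4.5 (Fixed Degree Distributions)** *Suppose that $(\lambda,\rho)$ has bounded degrees, no variable nodes of degree one, and positive design rate. Then, uniformly over all bases,*
$$|\epsilon^{\rm EGF}-\epsilon^{\rm EGL}|=O_{\lambda,\rho}\big(m^{-(\log m)/11}\big).$$

*Proof.* It suffices to keep $\epsilon^{\rm EGL}$ away from 0 and 1. By the converse to the channel coding theorem, it is at most one minus the design rate.

For a lower bound, let $\mathtt r$ be the largest check degree. Let $z_\ell=\mathrm E|V|-1$ after $\ell$ iterations, so that $z_0=(1+\epsilon)^m-1$. Keep only one incoming message in (1). Its expected size is at most $(1+z_\ell)^{\mathtt r-1}$, and it contains all non-zero vectors with equal probability. Thus
$$z_{\ell+1}\le\psi(z_\ell),\qquad\psi(z)=z_0\,\frac{(1+z)^{\mathtt r-1}-1}{2^m-1}.$$
The function $\psi$ is convex and increasing, with $\psi(0)=0$. If $\epsilon>0$ and $(1+\epsilon)^{\mathtt r-1}<2$, then $\psi(z_0)<z_0$, so $z_\ell\to0$. Hence $\epsilon^{\rm EGL}\ge2^{1/(\mathtt r-1)}-1$ for all $m$. ∎

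# 5 MAP Thresholds and a Lower Bound

Theorem 4.2 does not require a tree. Let $H_{\mathcal B,N}(\epsilon)$ be the average conditional entropy of a codeword of $\mathrm{EGF}(\lambda,\rho,m)$ of length $N$, transmitted in the basis $\mathcal B$. Define
$$\epsilon^{\rm MAP}_{\mathcal B}=\sup\{\epsilon:\liminf_{N}H_{\mathcal B,N}(\epsilon)/N=0\}.$$

**Corollary 5.1 (Choice of Basis)** *For every $m$, every $(\lambda,\rho)$ and any two bases $\mathcal B$ and $\mathcal B'$,*
$$|\epsilon^{\rm MAP}_{\mathcal B}-\epsilon^{\rm MAP}_{\mathcal B'}|=O\big(\Delta_m(\epsilon^{\rm MAP}_{\mathcal B})\big).$$

*Proof.* Multiplying the symbols by independent uniform non-zero field elements preserves the ensemble. So $H_{\mathcal B,N}$ is the ensemble average of $H_W$, where $\varphi$ is the identity and $W$ is a uniform field multiplier.

In $H_{\rm GL}$, each $U_v$ is a uniformly random subspace of binomial dimension. This function therefore does not depend on the basis. By Theorem 4.2 and the last paragraph of the proof of Theorem 4.4, both MAP thresholds are close to the threshold defined by $H_{\rm GL}$. The triangle inequality finishes the proof. ∎

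The next example limits how far the comparison can be improved.

**Lemma 5.2 (An Exponentially Small Shift Is Necessary)** *Fix $0<\epsilon<1/3$. For all large $m$ and every basis, Theorem 4.2 fails for uniform field multipliers if $\Delta$ is replaced by a number smaller than $\epsilon^2(1+\epsilon)^{-m}/(4m)$.*

*Proof.* Let $q=2^m$ and $N=1$. Let $\mathcal C$ be spanned by the unit vectors $e_1,e_2$, and let $\varphi(e_1)=\varphi(e_2)=1$. For every transitive $W$,
$$H_W(\epsilon)=2\,\frac{(1+\epsilon)^m-1}{q-1}-\mathrm P(e_1,e_2\in U).$$
For field multipliers, the multiplier 1 alone contributes $\epsilon^2/(q-1)$ to the last probability. For $\mathrm{GL}_2^m$, that probability is at most $(1+3\epsilon)^m/((q-1)(q-2))$. Since $1+3\epsilon<2$, for large $m$ we have
$$H_{\rm GL}(\epsilon)-H_W(\epsilon)\ge\frac{\epsilon^2}{2(q-1)}.$$
On $[0,\epsilon]$, the derivative of $H_{\rm GL}$ is at most $2m(1+\epsilon)^m/(q-1)$. So $H_{\rm GL}(\epsilon-\Delta)\le H_W(\epsilon)$ forces the stated bound on $\Delta$. ∎

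# 6 Conclusion

On the BEC, the recursion of [1] for general linear labels gives the BP threshold of the field ensemble up to $O(1/m)$, whatever the basis and the degrees. When the threshold stays away from 0 and 1, the error decays faster than any power of $m$. In that regime, optimizing the primitive polynomial under uniform labels can improve the BP or MAP threshold by only a superpolynomially small amount.

Three questions remain. First, for fixed $\epsilon<1/3$ the smallest admissible shift in Theorem 4.2 lies between $2^{-O(m)}$ and $m^{-\Omega(\log m)}$, and we do not know its order. Our method stops at about $\frac12\log m$ moments, where $2^{-s}$ falls below the typical bias of a word. Second, we have compared MAP thresholds only between bases. A comparison with the MAP threshold of EGL would need a substitute for Lemma 4.3 on graphs with cycles. Third, the proofs rely on the messages being subspaces, and it is open whether the same accuracy holds on other binary memoryless symmetric channels.
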